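# A log\* Threshold for Finite Representability of Admissible, Scale Preserving, Excisive Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Every admissible, scale preserving, representable hierarchical clustering method for asymmetric networks is known to be generated by a possibly infinite collection of strongly connected structure representers. We determine when finitely many suffice. Suppose that, on networks with at most $n$ nodes, the resolution at which a cluster first crosses a given cut can be found by $r(n)$ rounds of arbitrary identifier-free aggregation over tuples of at most $k(n)$ nodes, with $r$ and $k$ nondecreasing. If $r+\log^*(rk)\le\log^*n-6$ for all large $n$, then finitely many representers suffice, even when excisiveness is assumed in place of representability. For every budget with $r+\log^*(rk)\ge\log^*n+15$ for all large $n$, we construct such a method that is not finitely representable.

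## 1 Introduction

A clustering method is easier to interpret when its clusters can be traced back to a short list of patterns. Representability makes this idea precise, first for metric spaces [3] and later for asymmetric networks [4]. Carlsson, Mémoli, Ribeiro, and Segarra showed that a representable method is admissible and scale preserving exactly when it is generated by strongly connected structure representers [4, Theorem 2]. Subsequent work related representability to excisiveness [5] and extended it to pointed representers [11]. None of these characterizations limits the number or size of the representers. Infinitely many can be necessary, as happens for nonreciprocal clustering and for some graph clustering schemes [1].

The closest finiteness results come from logic. Rossman proved that a first-order property of finite structures that is preserved by homomorphisms is generated by finitely many patterns [13], and then related their tree-depth and height to the resources of the formula [14, 15]. Wałęga and Cuenca Grau obtained analogues for message passing networks [16]. These results concern a fixed formula or a fixed number of layers.

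Here the resources may grow with the network, and we locate the rate at which finiteness is lost. For admissible, scale preserving, excisive methods computed in $r$ rounds of aggregation over $k$-tuples, our main result [cf. Theorem 3] places the threshold at
$$r+\log^*(rk)=\log^*n,$$
up to an additive constant. Below it, the collection in [4, Theorem 2] can be taken finite. Above it, this fails for every nondecreasing budget. For $k=1$ the threshold is $\log^*n-\log^*\log^*n\pm O(1)$ rounds. The phenomenon resembles the complexity gaps of distributed computing [6], although the model and the proofs differ.

In Sect. 3 we define aggregation budgets. In Sect. 4 we bound the representers needed on networks of a given size (Sect. 4.1), state the threshold theorem and prove its first half (Sect. 4.2), and construct the methods that prove its second half (Sect. 4.3). All proofs are included.

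## 2 Preliminaries

A network $N=(X,A_X)$ is a finite nonempty set with a function $A_X:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. A hierarchical clustering method $\mathcal H$ assigns to each network an ultrametric $u_X$ on $X$. The *blocks* at resolution $\delta$ are the classes of the relation $u_X(x,x')\le\delta$.

Digraphs are finite and have no loops, and their components are always weak components. A *homomorphism* sends arcs to arcs. A *digraph map* sends each arc to an arc or to a single node. We write $x\leftrightarrow y$ when both arcs between $x$ and $y$ are present.

Set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. For $z\ge1$, let $\log^*z$ be the least $j$ with $\mathrm{tow}(j)\ge z$, so that $\log^*2^z=1+\log^*z$.

### 2.1 Admissible and Representable Methods

Following [4], a method is *admissible* if it satisfies two axioms.

**(A1) Axiom of Value.** On a two-node network, $u_X(p,q)=\max(A_X(p,q),A_X(q,p))$.

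**(A2) Axiom of Transformation.** If $\phi:X\to Y$ satisfies $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

A *representer* $\omega$ is a weakly connected digraph with at least two nodes and positive arc weights $A_\omega$. It is a *structure representer* if all weights are 1. For a function $\phi$ from the nodes of $\omega$ to $X$, put
$$L(\phi)=\max_{(z,z')\text{ arc of }\omega}\frac{A_X(\phi(z),\phi(z'))}{A_\omega(z,z')}.$$
Given a nonempty collection $\Omega$ of representers, let $\lambda^\Omega_X(x,x')$ be the infimum of $L(\phi)$ over all $\omega\in\Omega$ and all $\phi$ with $x,x'$ in their image. The method $\mathcal H^\Omega$ outputs
$$u^\Omega_X(x,x')=\min_{x=x_0,\dots,x_l=x'}\ \max_i\lambda^\Omega_X(x_i,x_{i+1}).\tag{1}$$
For structure representers the infimum is attained, because $L(\phi)$ is one of the values of $A_X$.

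We consider three properties.

**(P1) Scale Preservation.** Let $\psi:\mathbb R_+\to\mathbb R_+$ be nondecreasing, unbounded, and zero exactly at 0. Replacing $A_X$ by $\psi\circ A_X$ replaces $u_X$ by $\psi\circ u_X$.

**(P2) Representability.** $\mathcal H\equiv\mathcal H^\Omega$ for a collection $\Omega$ with uniformly bounded weights. The method is *finitely representable* if $\Omega$ can be taken finite.

**(P3) Excisiveness.** If $B$ is a block at resolution $\delta$, then the subnetwork on $B$, clustered on its own, forms a single block at resolution $\delta$.

Property (P3) is the only consequence of the excisiveness of [5] that we need. The following facts are known [4, 5].

**Proposition 1** *(a) Representable methods are excisive. (b) If $\Omega$ is a nonempty collection of strongly connected structure representers, then $\mathcal H^\Omega$ is an admissible, scale preserving method.*

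*Proof* (a) Two nodes of a block $B$ at resolution $\delta$ are joined by a chain in $B$ whose links have $\lambda_X^\Omega\le\delta$. For every $\epsilon>0$, each link lies in the image of some $\phi$ with $L(\phi)\le\delta+\epsilon$. For small $\epsilon$, the set $B$ is still a block at resolution $\delta+\epsilon$, so this image lies in $B$. Hence the links also have $\lambda^\Omega_B\le\delta$.

(b) The function $\lambda_X^\Omega$ is symmetric and vanishes exactly on the diagonal, so (1) is an ultrametric. A surjection from a strongly connected digraph onto $\{p,q\}$ sends arcs to both $(p,q)$ and $(q,p)$, which gives (A1). Composition with a function as in (A2) does not increase $L$, which gives (A2). Finally, $\psi$ commutes with minima and maxima of finite sets, which gives (P1). ∎

### 2.2 Reduction to Digraphs

Fix an admissible, scale preserving method $\mathcal H$. For a digraph $D$, let $N_D$ be the network with dissimilarity 1 on the arcs and 2 on all other pairs of distinct nodes. Write $x\sim_Dx'$ if $x$ and $x'$ share a block of $N_D$ at resolution 1.

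A *unit* is a digraph with at least two nodes on which $\sim$ has one class. A *cut* is a nonempty proper subset $S$ of the nodes. The pair $(D,S)$ is *crossed* if some class of $\sim_D$ meets both $S$ and its complement. A digraph $\omega$ *witnesses* $(D,S)$ if the image of some digraph map $\omega\to D$ meets both.

The passage to threshold digraphs in the next lemma is classical; see [10, 11].

**Lemma 1** *Let $\mathcal H$ be admissible and scale preserving.*

*(a) For $\delta>0$, we have $u_X(x,x')\le\delta$ if and only if $x\sim_Dx'$, where the arcs of $D$ are the pairs of distinct nodes with dissimilarity at most $\delta$.*

*(b) Digraph maps preserve $\sim$.*

*(c) If $x\leftrightarrow x'$ in $D$, then $x\sim_Dx'$. If $x\sim_Dx'$, then each is reachable from the other. In particular, units are strongly connected structure representers.*

*(d) Let $\Omega$ be a nonempty collection of units. If every crossed pair with at most $n$ nodes has a witness in $\Omega$, then $\mathcal H$ and $\mathcal H^\Omega$ agree on networks with at most $n$ nodes.*

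*Proof* (a) Take $\Delta$ larger than $\delta$ and all dissimilarities. Apply (P1) with $\psi=1$ on $(0,\delta]$, $\psi=2$ on $(\delta,\Delta]$, and $\psi(z)=z-\Delta+2$ for $z>\Delta$.

(b) This is (A2) for the networks $N_D$.

(c) By (A1), the two-node cycle is a unit, so (b) gives the first claim. Suppose that $x'$ is not reachable from $x$. Send the nodes reachable from $x$ to $q$ and the rest to $p$. This is a digraph map to the single arc $p\to q$, whose ends are unrelated by (A1). By (b), $x\not\sim_Dx'$.

(d) The corresponding relation $\approx_D$ of $\mathcal H^\Omega$ is generated by the pairs lying in a common image of a member of $\Omega$ under a digraph map. By (b), it is contained in $\sim_D$. If the containment were strict, some class $S$ of $\approx_D$ would give a crossed pair with no witness in $\Omega$. Thus the two relations agree on digraphs with at most $n$ nodes, and we apply (a) to both methods. ∎

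**Theorem 1** (cf. [4, Theorem 2] and [5]) *A representable or excisive method is admissible and scale preserving if and only if it equals $\mathcal H^\Omega$ for a nonempty collection $\Omega$ of strongly connected structure representers.*

*Proof* Sufficiency is Proposition 1(b). For necessity, the method is excisive by Proposition 1(a), so a class that crosses a cut induces a unit witnessing it. Apply Lemma 1(d) to the collection of all units. ∎

## 3 Aggregation Budgets

To single out the methods for which $\Omega$ can be finite, we measure the work needed to evaluate a cut. The *separation* of a cut $S$ in a network $N$ is
$$\sigma(N,S)=\min_{x\in S,\ x'\notin S}u_X(x,x').$$
This is the first resolution at which a block crosses the cut. Every chain from $S$ to its complement has a link across the cut, so for $\mathcal H^\Omega$ we have
$$\sigma(N,S)=\inf\{L(\phi):\ \omega\in\Omega,\ \phi:\omega\to X,\ \mathrm{Im}(\phi)\text{ meets }S\text{ and }X\setminus S\}.\tag{2}$$

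Fix $k\ge1$. The *type* $\mathrm{tp}_0(\bar x)$ of a tuple $\bar x$ of nodes lists the values $A_X(x_i,x_j)$ and records which entries lie in $S$. Recursively, define the multiset
$$\mathrm{tp}_{j+1}(\bar x)=\{\!\{\mathrm{tp}_j(\bar x\bar y):\ \bar y\text{ a tuple of length }0,1,\dots,k\}\!\}.\tag{3}$$
The empty $\bar y$ contributes the unique shortest tuple, so $\mathrm{tp}_{j+1}(\bar x)$ determines $\mathrm{tp}_j(\bar x)$. For $k=1$, equality of types corresponds to the bijective game of [9] and to equivalence in counting logic; see also [8].

We call $\mathcal H$ *$(r,k)$-computable up to size $n$* if, on networks with at most $n$ nodes, $\sigma(N,S)$ is a function of $\mathrm{tp}_r$ of the empty tuple. A *budget* is a pair of nondecreasing sequences $r(n),k(n)$ of positive integers.

**(P4) Fitting a Budget.** $\mathcal H$ is $(r(n),k(n))$-computable up to size $n$ for all sufficiently large $n$.

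Since (3) retains the whole multiset, a round may take sums, medians, maxima, or attention-weighted averages, followed by arbitrary functions. Intermediate values need not be monotone or satisfy any axiom. Node identifiers are unavailable, and each step of an iteration counts toward $r$.

The budget $r=1$, $k=n$ reveals $(N,S)$ up to isomorphism, so every method in Theorem 1 fits it. Also, suppose that $\mathcal H$ applies single linkage to a symmetric dissimilarity determined by $\mathrm{tp}_r(x,x')$. Then $\mathcal H$ is $(r+2,k)$-computable, because $\sigma$ is the least such dissimilarity across the cut.

The matching parameter for representers is the *$k$-height*. The empty digraph has $k$-height 0. A digraph has $k$-height at most $j+1$ if one can delete at most $k$ nodes from each component and leave a digraph of $k$-height at most $j$. The $k$-height does not increase when we pass to a subdigraph or increase $k$. For $k=1$ it is the tree-depth [12]; compare also the decomposition height of [15].

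**Proposition 2** *If $\Omega$ consists of structure representers of $k$-height at most $r$, then $\mathcal H^\Omega$ is $(r,k)$-computable up to every size.*

*Proof* Fix $\omega\in\Omega$ and a cut $R$ of $\omega$. By (2), it suffices to show that $\mathrm{tp}_r$ determines the minimum of $L(\phi)$ subject to $\phi^{-1}(S)=R$.

Let a tuple $\bar x$ prescribe $\phi$ on a set $Z$, and let $Y$ be a union of components of $\omega-Z$ of $k$-height at most $j$. Consider the largest dissimilarity assigned to an arc with an end in $Y$, and minimize it over the extensions of $\phi$ to $Y$ that respect $R$. We claim that this minimum is determined by $\mathrm{tp}_j(\bar x)$.

For $j=0$ the set $Y$ is empty. In general the value is the maximum of the values for the components of $Y$, so assume that $Y$ is connected. Choose at most $k$ nodes whose deletion leaves $k$-height at most $j-1$, and let $\bar y$ range over their images. The type $\mathrm{tp}_{j-1}(\bar x\bar y)$ tells whether $\bar y$ respects $R$ and gives the dissimilarities among the prescribed nodes. By induction, it also gives the optimal value on the rest of $Y$. Minimizing over the multiset (3) proves the claim. Now take $Z=\emptyset$. ∎

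## 4 Finite Representability

The quantity that governs finite representability is
$$\beta(r,k)=r+\log^*(rk).$$
We first prove a converse of Proposition 2 with explicit bounds on both the networks used and the representers obtained. Comparing the two bounds is what allows the budget to grow.

### 4.1 Representers for Networks of a Given Size

Fix $k$ and a digraph $D$ with $n$ nodes. A *$D$-digraph* is a possibly empty digraph $G$ with a homomorphism $\pi:G\to D$, and a node $y$ lies *over* $\pi(y)$. We write $G\to G'$ if there is a homomorphism commuting with $\pi$. Types in $D$-digraphs are defined by (3), with $\mathrm{tp}_0$ recording equalities, arcs, and values of $\pi$. We denote equality of $\mathrm{tp}_j$ by $\equiv_j$, omitting empty tuples.

Thus $(G,\bar x)\equiv_{j+1}(G',\bar x')$ means that there is a bijection $f$ between tuples of length at most $k$ with $(G,\bar x\bar y)\equiv_j(G',\bar x'f(\bar y))$ for all $\bar y$. Such an $f$ preserves lengths and values of $\pi$.

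Besides disjoint union, we use two operations.

- The *product* $G\times K$ consists of the pairs of nodes lying over the same node of $D$. It has an arc when both coordinates do.
- For a set $C$ of nodes of $D$, the *pinning* $G^C$ deletes all nodes over $C$ and inserts one node $c^*$ over each $c\in C$. A pair involving an inserted node is an arc exactly when its image in $D$ is an arc.

Note that $D^C\cong D$, and that $G\to G'$ implies $G^C\to G'^C$. The operations respect types in the following sense.

1. If $(G_i,\bar x_i)\equiv_j(G_i',\bar x_i')$ for $i=1,2$, then the disjoint unions are $\equiv_j$-equivalent, with the two tuples interleaved in the same way on both sides.
2. If $(G,\bar x)\equiv_j(G',\bar x')$ and $\bar z$ is a tuple of $K$ with $\pi(\bar z)=\pi(\bar x)$, then $(G\times K,(\bar x,\bar z))\equiv_j(G'\times K,(\bar x',\bar z))$.
3. If $(G,\bar x)\equiv_j(G',\bar x')$ and no entry lies over $C$, then the equivalence also holds in $G^C$ and $G'^C$, even after the same inserted nodes are added to both tuples in the same positions.

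Each statement is clear for $j=0$ and follows by induction. For the required bijection, act separately on the entries in the two summands in (1), act on first coordinates in (2), and fix inserted entries while acting on the others in (3).

The next lemma compares an even object with an odd one, an idea that goes back to Cai, Fürer, and Immerman [2] and was applied to homomorphism preservation in [15]. Here the parity is that of a term in an expanded product.

**Lemma 2** *For every $j\ge0$ there are $D$-digraphs $P,M,T$ with*
$$D\to P,\qquad P\equiv_jM,\qquad M\to T,$$
*such that $T$ has $k$-height at most $j$, and $P$ and $M$ have at most $n2^{n^{jk}}$ nodes each.*

*Proof* Let $\mathcal C$ be the family of nonempty sets of at most $k$ nodes of $D$, and put $t=|\mathcal C|\le n^k$. We arrange that $P$ and $M$ have at most $2^{t^j-1}$ nodes over each node of $D$. For $j=0$, take $P=D$ and $M=T=\emptyset$.

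Given $P,M,T$ for $j$, define for $I\subseteq\mathcal C$
$$G_I=\prod_{C\in I}M^C\times\prod_{C\in\mathcal C\setminus I}P^C,$$
where an empty product is $D$. Set
$$P'=\bigsqcup_{|I|\text{ even}}G_I,\qquad M'=\bigsqcup_{|I|\text{ odd}}G_I,\qquad T'=\bigsqcup_{C\in\mathcal C}T^C.$$
Since $D\to P^C$ for every $C$, we have $D\to G_\emptyset\to P'$. Every odd $I$ contains some $C$, and then $G_I\to M^C\to T^C$. Hence $M'\to T'$. Deleting the inserted nodes from $T^C$ leaves a subdigraph of $T$, so $T'$ has $k$-height at most $j+1$. The number of nodes of $P'$ or $M'$ over a node of $D$ is at most $2^{t-1}(2^{t^j-1})^t=2^{t^{j+1}-1}$.

It remains to prove $P'\equiv_{j+1}M'$. Fix $C\in\mathcal C$, and let $E$ and $O$ be the even and odd unions formed with $\mathcal C\setminus\{C\}$ in place of $\mathcal C$. Then
$$P'=(P^C\times E)\sqcup(M^C\times O),\qquad M'=(M^C\times E)\sqcup(P^C\times O).\tag{4}$$
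In both digraphs, the nodes over $c\in C$ are the pairs $(c^*,z)$ with $z\in E\sqcup O$ over $c$. Let $g_C$ be the resulting bijection between the nodes over $C$. Start from $P\equiv_jM$ and apply properties 3, 2, and 1, in that order, to (4). This gives
$$(P',\bar y)\equiv_j(M',g_C(\bar y))$$
for every tuple $\bar y$ of nodes over $C$, including the empty tuple.

For a nonempty tuple $\bar y$ of length at most $k$, let $f(\bar y)=g_C(\bar y)$, where $C$ is the set of entries of $\pi(\bar y)$. Let $f$ fix the empty tuple. For each value of $\pi(\bar y)$ this is a bijection, so $f$ establishes $P'\equiv_{j+1}M'$. ∎

The digraph $T$ may be large. We shrink it by a quantitative form of the argument of Nešetřil and Ossona de Mendez [12].

**Lemma 3** *A weakly connected digraph of $k$-height at most $r$, whose nodes are colored with two colors, has a color preserving endomorphism with at most $\mathrm{tow}(\beta(r,k)+3)$ nodes in its image.*

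*Proof* Put $s_1=3rk$ and $s_{j+1}=2^{3s_j^2}$. For $1\le j\le r$, we prove the bound $s_j$ for weakly connected digraphs of $k$-height at most $j$ with at most $2\cdot4^{(r-j)k}$ colors. This number of colors is at most $2^{s_1}$. When $j=1$ there are at most $k$ nodes.

For height $j+1$, delete a set $Z$ of at most $k$ nodes so as to leave height at most $j$. Refine the color of each remaining node by its arcs to and from $Z$, which multiplies the number of colors by at most $4^k$. By induction, each remaining component maps into an induced subdigraph of itself with at most $s=s_j$ nodes. Up to isomorphism, the number of such colored digraphs is at most $s\,2^{s_1s}2^{s^2-s}\le2^{2s^2}$.

Keep one copy of each isomorphism class that occurs, map every component into the appropriate copy, and fix $Z$. The refined colors ensure that this is an endomorphism. Its image has at most $k+s2^{2s^2}\le s_{j+1}$ nodes.

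Finally, $7s_{j+1}^2\le2^{7s_j^2}$, and $\log^*(63z^2)\le\log^*z+4$ for integers $z\ge1$. Therefore
$$\log^*s_r\le r-1+\log^*\big(63(rk)^2\big)\le\beta(r,k)+3.\qquad∎$$

**Theorem 2** *Let $n\ge2$, and let $\mathcal H$ be admissible, scale preserving, excisive, and $(r,k)$-computable up to size $n2^{n^{rk}}$. Let $\Omega_{r,k}$ be the finite collection of its units, up to isomorphism, that have $k$-height at most $r$ and at most $\mathrm{tow}(\beta(r,k)+3)$ nodes. Then every crossed pair with at most $n$ nodes has a witness in $\Omega_{r,k}$. Consequently, $\mathcal H$ and $\mathcal H^{\Omega_{r,k}}$ agree on networks with at most $n$ nodes.*

*Proof* Let $(D,S)$ be crossed, with at most $n$ nodes. Take $P,M,T$ from Lemma 2 with $j=r$, and equip each with the set $\pi^{-1}(S)$.

Since $D\to P$, Lemma 1(b) shows that $P$ is crossed. Since $P\equiv_rM$ and $r\ge1$, the set $\pi^{-1}(S)$ is a cut of $M$ as well, and $N_P$ and $N_M$ with their cuts have the same $\mathrm{tp}_r$. Both are within the size bound, so their separations are equal. Being crossed means having separation at most 1. Hence $M$ is crossed, and so is $T$.

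By excisiveness, a class of $T$ that crosses the cut induces a unit of $k$-height at most $r$. Apply Lemma 3 to this unit, colored by the two sides of the cut, and let $\omega$ be the subdigraph induced on the image. It contains both colors and is a unit by Lemma 1(b). Thus $\omega\in\Omega_{r,k}$, and $\pi$ shows that $\omega$ witnesses $(D,S)$.

The two-node cycle gives a crossed pair, so $\Omega_{r,k}$ is nonempty. Lemma 1(d) completes the proof. ∎

### 4.2 Finite Representability, Scale Preservation, and Admissibility

The networks used in Theorem 2 are exponentially larger than $n$, but an exponential changes $\log^*$ by only one. This leads to our main result.

**Theorem 3** *Let $r(n),k(n)$ be a budget.*

*(i) Suppose that $\beta(r(n),k(n))\le\log^*n-6$ for all large $n$. Then a method $\mathcal H$ is admissible, scale preserving, excisive, and fits the budget if and only if $\mathcal H\equiv\mathcal H^\Omega$, where $\Omega$ is a finite nonempty collection of strongly connected structure representers that, for some $m$, all have $k(m)$-height at most $r(m)$. The same holds with "representable" in place of "excisive."*

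*(ii) Suppose that $\beta(r(n),k(n))\ge\log^*n+15$ for all large $n$. Then some admissible, scale preserving, representable method fits the budget and is not finitely representable, even by weighted representers.*

*Proof of (i)* Sufficiency follows from Propositions 1 and 2 and the monotonicity of the budget. By Proposition 1(a), it is enough to prove necessity for excisive methods.

Choose $n_0\ge2$ so that the inequality in (i) and the condition in (P4) hold from $n_0$ on. For $n\ge n_0$, put
$$m=\mathrm{tow}(\log^*n+2)\ge2^{2^n},\qquad r=r(m),\qquad k=k(m),\qquad\beta=\beta(r,k).$$
Then $\beta+3\le\log^*n-1$, so
$$\mathrm{tow}(\beta+3)<n.\tag{5}$$
In particular $n>16$. Since $rk\le\mathrm{tow}(\beta-1)$, inequality (5) also gives $rk+1\le2^{rk}\le\log_2n$. Therefore
$$n2^{n^{rk}}\le2^{n^{rk+1}}\le2^{2^{(\log_2n)^2}}\le2^{2^n}\le m,$$
and Theorem 2 applies to $n,r,k$.

Let $\Omega$ be the collection supplied by Theorem 2 when $n=n_0$. We show by induction on the number of nodes that every crossed pair $(D,S)$ has a witness in $\Omega$. This is already known for at most $n_0$ nodes.

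Suppose that $D$ has $n>n_0$ nodes. By Theorem 2 and (5), some unit $\omega$ with fewer than $n$ nodes witnesses $(D,S)$ through a map $\phi$. The pair $(\omega,\phi^{-1}(S))$ is crossed, so by induction it has a witness in $\Omega$. Composing with $\phi$ gives a witness of $(D,S)$. Lemma 1(d) now yields $\mathcal H\equiv\mathcal H^\Omega$. ∎

Part (ii) is proved in Sect. 4.3. For $k=1$, part (i) permits $\log^*n-\log^*\log^*n-6$ rounds, while part (ii) applies to $\log^*n-\log^*\log^*n+16$ rounds. For a fixed number $r$ of rounds, part (i) permits $k(n)$ to grow as the $(r+7)$-fold iterated logarithm of $n$.

**Corollary 1** *For an admissible, scale preserving, excisive method, the following are equivalent: (a) it is finitely representable; (b) it fits a budget as in Theorem 3(i); (c) it is represented by one strongly connected structure representer.*

*Proof* If the representers have at most $s$ nodes, then (2) shows that the method fits the constant budget $(1,s)$. Thus (a) implies (b). Given (b), take $\Omega$ from Theorem 3(i) and glue its members at one common node. The result is a unit. It maps onto each member by collapsing the others, so it witnesses every crossed pair, and Lemma 1(d) gives (c). Clearly (c) implies (a). ∎

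*Remark 1* Exact computation is not needed for the conclusions of Theorem 2 and Theorem 3(i). It suffices to have a function $g$ of the type with $\sigma\le g\le\alpha\sigma$, where $\alpha\ge1$ may depend arbitrarily on the size bound. Computability was used only to pass from $P$ to $M$. In $N_P$ and $N_M$, replace the value 2 by a value $\Delta>\alpha$. By Lemma 1(a), a crossed pair then has $g\le\alpha$ and any other pair has $g\ge\Delta$, so that step remains valid.

### 4.3 Folded Tree Clustering Methods

We seek an infinite collection whose large members are redundant on small networks. We use trees with a tower of distinguishable siblings, a familiar device in lower bounds for logic; see, e.g., [7]. Any map into a small network must identify two of these siblings.

Let $h\ge6$ and $p>h$. Define sets of *labels* by
$$\Sigma_0=\{+,-\}^{\{2,\dots,p\}},\qquad\Sigma_{j+1}=\{+,-\}^{\Sigma_j}.$$
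Consider the rooted tree with its root at level $p$ and its leaves at level 0 in which

- levels $h+1,\dots,p$ have one node each, and
- for $0\le j\le h$, each node at level $j+1$ has exactly one child with each label in $\Sigma_j$.

We turn this tree into a digraph $\Lambda=\Lambda(h,p)$, reading $+$ as a downward arc and $-$ as an upward arc. The edge between a node labeled $f$ and its child labeled $\tau$ has direction $f(\tau)$. All other tree edges point downward. In addition, a leaf labeled $f$ is joined to its ancestor at level $\ell$ in direction $f(\ell)$, for $2\le\ell\le p$.

Give color 0 to the leaves, color 4 to level 1, and color 5 to the root. Any other level $\ell$ receives the color in $\{1,2,3\}$ congruent to $p-\ell$ modulo 3. A *fold* of $\Lambda$ is obtained by identifying two distinct nodes at level $h$.

In $\Lambda$ and in its folds, all six colors occur, adjacent nodes have different colors, and no pair is joined in both directions. These digraphs are weakly connected. Their $(p-h)$-height is at most $h+2$: delete levels $h+1,\dots,p$ first, and then one level at a time.

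**Lemma 4** *Let $F$ be $\Lambda(h,p)$ or one of its folds, and let $F'$ be $\Lambda(h',p')$ or one of its folds. A color preserving homomorphism $F\to F'$ exists only if $p=p'$, and it then preserves levels and parents. No fold of $\Lambda$ has a color preserving homomorphism to $\Lambda$.*

*Proof* The root goes to the root. Suppose that a nonleaf $y$ at depth $i$ goes to depth $i$, and let $y'$ be a nonleaf child of $y$. The image of $y'$ is a nonleaf neighbor of the image of $y$, hence its parent or one of its children. The parent has color 5, or a color in $\{1,2,3\}$ congruent to $i-1$. The node $y'$ has color 4, or a color in $\{1,2,3\}$ congruent to $i+1$. So the image is a child.

Color 4 occurs exactly at depth $p-1$ in $F$ and at depth $p'-1$ in $F'$, whence $p=p'$. A leaf goes to a leaf adjacent to the image of its parent, and therefore to a child of that image.

An endomorphism of $\Lambda$ thus preserves ancestors and arc directions, so it preserves the labels of the leaves. If it preserves labels at level $j$, then the directions of the edges to the children show that it preserves labels at level $j+1\le h$. The nodes at level $h$ have distinct labels, so no endomorphism identifies two of them. A homomorphism from a fold to $\Lambda$ would give such an endomorphism. ∎

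We next encode the colors by arcs. For a nonempty disjoint union $F$ of digraphs as in Lemma 4, form $\omega(F)$ by adding nodes $a,b_1,\dots,b_5$ and the following arcs:

- $a\leftrightarrow y$ for every $y\in F$, and $b_i\leftrightarrow b_j$ for $i\ne j$;
- for $y\in F$ of color $c$, the arc $y\to b_i$ if $i\le c$, and the arc $b_i\to y$ if $i>c$.

Call $U=F\cup\{a\}$ and $W=\{b_1,\dots,b_5\}$ the two *sides*. Each side is connected by two-way arcs, and arcs run in both directions between the sides. Hence $\omega(F)$ is strongly connected. No two-way arc joins the two sides.

**Lemma 5** *A digraph map $\phi:\omega(F)\to\omega(F')$ whose image meets both sides restricts to a color preserving homomorphism $F\to F'$.*

*Proof* Two-way arcs force each side into a single side, and by hypothesis the two go to different sides. For $i<j$, a node $y$ of color $i$ satisfies $b_j\to y\to b_i$. Hence $\phi(b_i)\ne\phi(b_j)$, since otherwise a two-way arc would join the sides.

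The set $\phi(W)$ therefore consists of five nodes joined pairwise by two-way arcs. The side $F'\cup\{a\}$ contains no such set, so $\phi$ permutes $W$. As $a$ has no neighbor in $W$, we get $\phi(F)\subseteq F'$.

The arcs $\phi(b_j)\to\phi(y)\to\phi(b_i)$ now show that $\phi(b_i)$ has a smaller index than $\phi(b_j)$. Thus $\phi$ fixes $W$ pointwise, and so it preserves colors. Adjacent nodes of $F$ have different colors, so no arc of $F$ is collapsed. ∎

*Proof of Theorem 3(ii)* We use the following consequence of (2), obtained by restricting to the image of a minimizing $\phi$.

(∗) If a method is finitely representable, there is an $s$ such that every crossed pair has a crossed induced subdigraph with at most $s$ nodes.

Suppose first that $r(n)\le13$ for all $n$. For large $n$, the hypothesis gives $\log^*(13k(n))\ge\log^*n+2$, so $13k(n)>2^n$ and $k(n)\ge n$. Every admissible method then fits the budget. The method represented by all directed cycles violates (∗), because no proper induced subdigraph of a directed cycle is crossed [cf. Lemma 1(c)].

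Otherwise, choose $n_0$ so that $r(n)\ge14$ and the inequality in (ii) holds for all $n\ge n_0$. List the distinct values of $(r(n),k(n))$ for $n\ge n_0$, in order, as $(r_i,k_i)$. The list is infinite because $\beta$ is unbounded. Put
$$h_i=r_i-8,\qquad p_i=h_i+k_i,\qquad\Lambda_i=\Lambda(h_i,p_i).$$
The numbers $p_i$ are strictly increasing. The representers of *stage $i$* are
$$\omega(\Lambda_1\sqcup\dots\sqcup\Lambda_{i-1}\sqcup F),\qquad F\text{ a fold of }\Lambda_i.$$
Let $\Omega$ contain all stages, and let $\Omega_i$ contain the stages up to $i$. By Proposition 1, $\mathcal H^\Omega$ is admissible and scale preserving.

*The method fits the budget.* Fix $n\ge n_0$, with $(r(n),k(n))=(r_i,k_i)$. Deleting the six added nodes one at a time shows that the members of $\Omega_i$ have $k_i$-height at most $6+h_i+2=r_i$. By Proposition 2, it suffices to show that $\mathcal H^\Omega$ and $\mathcal H^{\Omega_i}$ agree on networks with at most $n$ nodes.

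Put $z=p_i-1=r_i+k_i-9\ge6$. Then $r_ik_i\le(z+9)^2/4\le2^z$, and $2^z$ is the number of leaf labels of $\Lambda_i$. The number $\nu$ of nodes of $\Lambda_i$ at level $h_i$ thus satisfies
$$\log^*\nu=h_i+\log^*2^z\ge\beta(r_i,k_i)-8>\log^*n.$$
Hence $\nu>n$.

Let $\phi$ be a digraph map from a representer of stage greater than $i$ to a digraph $D$ with at most $n$ nodes. This representer contains $\Lambda_1,\dots,\Lambda_i$, and $\phi$ identifies two nodes at level $h_i$ of $\Lambda_i$. It therefore induces a digraph map from a representer of stage $i$ that agrees with $\phi$ on $a$ and $b_1$.

So $\phi(a)$ and $\phi(b_1)$ are related under $\mathcal H^{\Omega_i}$. Every other node is joined to $a$ or $b_1$ by a two-way arc, so the whole image of $\phi$ lies in one class of $\mathcal H^{\Omega_i}$. The two methods thus have the same relation on $D$, and Lemma 1(a) gives the required agreement.

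*The method is not finitely representable.* Let $D$ be a representer of stage $i$, so that $(D,W)$ is crossed. By (2), any crossed induced subdigraph of $D$ is witnessed by a member of $\Omega$, say of stage $j$. By Lemma 5, the fold of $\Lambda_j$ in this member has a color preserving homomorphism into one of $\Lambda_1,\dots,\Lambda_{i-1}$, or into the fold of $\Lambda_i$.

Lemma 4 excludes the first possibility, since the parameters $p_1,p_2,\dots$ are distinct and no fold of $\Lambda_j$ maps to $\Lambda_j$. Hence $j=i$, and the image meets all $p_i+1$ levels. Every crossed induced subdigraph of $D$ therefore has more than $p_i$ nodes. Since $p_i\to\infty$, condition (∗) fails. ∎

## 5 Conclusion

Among admissible, scale preserving, excisive methods, the finitely representable ones were characterized as those that fit an aggregation budget with $r+\log^*(rk)\le\log^*n-6$ for all large $n$. Explicit bounds were given on the height and size of the representers. Folded trees then showed that the threshold is optimal up to an additive constant for every nondecreasing budget. The constants 6 and 15 were not optimized, and budgets that satisfy neither inequality for all large $n$ are left undecided.
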